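# EFFICIENCY OF PARTIAL LIKELIHOOD IN NONPARAMETRIC PROPORTIONAL HAZARDS REGRESSION

Claude

*Autonomous unpublished manuscript*

The log relative risk function in a proportional hazards model with right censoring and possibly time-dependent covariates is estimated under integrated squared error. It ranges over a class that is compact in the supremum norm and whose white noise minimax risk is of larger order than $1/n$ and changes by a bounded factor when $n$ is doubled. Every infinite-dimensional compact convex class qualifies. The hazards and covariate densities are assumed to be bounded away from zero and infinity, a positive fraction of subjects to have complete follow-up, and the covariate densities among subjects at risk to be equicontinuous. An estimate built from stratified partial likelihoods is then shown to have asymptotic efficiency one relative to the minimax estimate that knows the baseline hazard. For convex classes, both risks are asymptotic to the largest local minimax risk in a Gaussian white noise model. For linear estimation spaces satisfying the usual growth conditions, the maximum partial likelihood estimate and the maximum likelihood estimate with known baseline hazard are shown to differ by a vanishing fraction of their error.

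*Key words and phrases.* Asymptotic efficiency, Cox model, functional ANOVA, minimax risk, partial likelihood, white noise.

**1. Introduction.** Cox's proportional hazards model is ordinarily fitted by partial likelihood [Cox (1972, 1975)], which takes account of who fails among the subjects at risk and disregards when the failures occur. The baseline hazard then need not be modeled, but some information is given up. For finitely many regression coefficients the loss was calculated by Efron (1977) and Oakes (1977); see also Jullum and Hjort (2019). It is often small, but in general it does not vanish asymptotically.

Huang, Kooperberg, Stone and Truong (2000) obtained $L_2$ rates of convergence when the covariate effect is modeled nonparametrically, as a sum of main effects and selected interactions. They found partial and full likelihood fits almost indistinguishable in examples, and they conjectured that partial likelihood is fully efficient in their framework. Since the question concerns constants, rates of convergence cannot decide it. The purpose of the present paper is to answer it, both for their estimates and for optimal estimation over general function classes.

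Let $T$ be a survival time, $C$ a censoring time and $\mathbf X=\mathbf X(\cdot)$ an external covariate process, with $T$ and $C$ conditionally independent given $\mathbf X$. The data are $n$ independent copies of $(Y,\delta,\mathbf X)$, where $Y=\min(T,C)$ and $\delta=\operatorname{ind}(T\le C)$. The conditional hazard at time $t$ is assumed to be $\lambda_0(t)\exp\alpha(\mathbf X(t))$, and $\alpha$ is to be estimated. The standard of comparison is an *oracle*, who knows $\lambda_0$ and the distribution of $(\mathbf X,C)$ and may use any estimate.

As an illustration, let

$$\alpha(\mathbf x)=\alpha_1(x_1)+\alpha_2(x_2)+\alpha_3(x_3)+\alpha_{12}(x_1,x_2),$$

with components in Hölder balls of any positive exponent. Under boundedness and continuity conditions on the design, our results give an estimate whose maximum $L_2$ risk is $1+o(1)$ times the minimax risk of the oracle. The baseline hazard may be any measurable function between two given positive constants. The common value of the two risks is that of a white noise problem in which the precision at $\mathbf x$ is the expected density of failures having covariate value $\mathbf x$. The only properties of the class that are used are convexity, compactness in the supremum norm and infinite dimension.

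Rates of convergence in nonparametric Cox models have also been obtained by O'Sullivan (1993), Qu, Wang and Wang (2016) and Zhong, Mueller and Wang (2022), and pointwise inference has been studied by Chen, Guo, Sun and Wang (2010) and Ghosal, Meng and Li (2026). The closest earlier result is due to Fan, Gijbels and King (1997). They showed that two particular local polynomial estimates, based on partial and on full likelihood, have the same asymptotic bias and variance in a common situation.

Exact minimax constants go back to Pinsker (1980). They have been derived class by class, for example by Donoho and Johnstone (1998) and, for a hazard rate without covariates, by Efromovich (2016). The general method of transferring such constants between models is asymptotic equivalence of experiments [Brown and Low (1996), Nussbaum (1996), Grama and Nussbaum (1998), Reiss (2008)]. That method requires smoothness greater than half the dimension; see Brown and Zhang (1998). Our minimax results have no such threshold.

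Instead of approximating the experiment in total variation, we approximate the expected logarithm of an integrated likelihood. If the risk is of order $r_n$, an error $o(nr_n)$ can be tolerated in this quantity. That is enough to absorb both nonnormality and the information in the failure times. The approximation uses Lindeberg replacement and the relation between information and mean squared error [Guo, Shamai and Verdú (2005)]. This combination is known from work on Bayes risks in high-dimensional models [Korada and Montanari (2011), Krzakala, Xu and Zdeborová (2016), Deshpande, Abbe and Montanari (2017)]. Here it must be applied at each fixed $\alpha$, and to a partial likelihood, which is not the density of the data. We also use averages of successive posterior means, as in Barron (1987) and Yang and Barron (1999), and a pilot estimate of the kind introduced by Le Cam (1973) and Birgé (1983); see also Neykov (2023).

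Section 2 contains the results: minimax estimation is treated in Section 2.2, maximum partial likelihood in Section 2.3 and functional ANOVA models in Section 2.4. The efficient estimate is constructed in Section 3, and the scope of the results is discussed in Section 4. Theorems 1 and 2 are proved in Section 5 and the remaining results in Section 6. Two preliminary lemmas are proved in the Appendix.

## 2. Main results.

2.1. *Theoretical set-up.* Suppose that $C\le\tau$ for a fixed $\tau>0$ and that $\mathbf X(t)$, $0\le t\le\tau$, is a measurable process with values in $\mathscr X=[0,1]^L$. Write $\|\cdot\|$ for the $L_2$ norm relative to Lebesgue measure on $\mathscr X$. For a weight function $u$, set $\langle g,h\rangle_u=\int ghu$ and $\|g\|_u^2=\langle g,g\rangle_u$. The nuisance parameter $\nu$ consists of $\lambda_0$ and the distribution of $(\mathbf X,C)$. It ranges over a collection $\mathscr V$ and is suppressed in the notation.

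CONDITION 1. *There is a constant $B\ge1$ such that, for every $\nu\in\mathscr V$:* (i) $P(C=\tau\mid\mathbf X)\ge1/B$; (ii) *for each $t$, $\mathbf X(t)$ has a density with values in $[1/B,B]$;* (iii) $1/B\le\lambda_0\le B$. *Every log relative risk function under consideration satisfies $\|\alpha\|_\infty\le B$.*

We write $a\lesssim b$ if $a\le Mb$, and $a\asymp b$ if also $b\lesssim a$. The constants $M,M_0,\dots$ depend only on $B$ and $\tau$, except where Condition 2 below is used to compare different sample sizes. Outside Theorem 4, $o(\cdot)$ terms are uniform in $\alpha$ and $\nu$.

Set $Z(t)=\operatorname{ind}(Y\ge t)$ and $N(t)=\operatorname{ind}(Y\le t,\delta=1)$, and let $w_\alpha(t,\cdot)$ be the density of the measure $P_\alpha(Z(t)=1,\mathbf X(t)\in\cdot)$. Define

$$q_\alpha(t,\mathbf x)=\lambda_0(t)e^{\alpha(\mathbf x)}w_\alpha(t,\mathbf x),\qquad \omega_\alpha(\mathbf x)=\int_0^\tau q_\alpha(t,\mathbf x)\,dt.$$

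Thus $\omega_\alpha$ is the density of $P_\alpha(\delta=1,\mathbf X(T)\in\cdot)$. Now

$$E_\alpha(Z(t)\mid\mathbf X)=P(C\ge t\mid\mathbf X)\exp\Big(-\int_0^t\lambda_0(s)e^{\alpha(\mathbf X(s))}ds\Big).$$

Hence $w_\alpha\asymp q_\alpha\asymp1$, and there are constants $\omega_-$ and $\omega_+$ such that

$$0<\omega_-\le\omega_\alpha\le\omega_+,\qquad \|\log\omega_\alpha-\log\omega_{\alpha'}\|_\infty\lesssim\|\alpha-\alpha'\|_\infty.\tag{1}$$

A *Gaussian observation with precision* $u$ is the process $G(g)=\langle g,\alpha\rangle_u+W_u(g)$, $g\in L_2$, where $W_u$ is centered Gaussian with covariance $\langle\cdot,\cdot\rangle_u$. This is the white noise model with local noise variance $1/u$. Its log-likelihood ratio of $h$ to $\alpha$ is $W_u(h-\alpha)-\frac12\|h-\alpha\|_u^2$.

For a class $\mathbb A$, let $R(\mathbb A,u)$ be the minimax value of $E\|\hat\alpha-\alpha\|^2$ over $\alpha\in\mathbb A$ in this model. Let $R_n^*(\mathbb A)$ be the corresponding minimax risk of the oracle with $n$ subjects. Precisions of independent observations add, so $R(\mathbb A,u)$ is nonincreasing in $u$. A convex set contains a copy of itself shrunk by the factor $c^{-1/2}$, and therefore

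$$R(\mathbb A,u)\le cR(\mathbb A,cu)\qquad\text{if $\mathbb A$ is convex and $c\ge1$}.\tag{2}$$

Let $\mathbb F$ be the class over which $\alpha$ ranges, and set $r(t)=R(\mathbb F,t)$ and $r_n=r(n)$.

CONDITION 2. *$\mathbb F$ is a compact subset of $C(\mathscr X)$ whose members have integral zero. Moreover, $nr_n\to\infty$ and $r_n/r_{2n}$ is bounded.*

The constraint on the integral serves for identifiability, and compactness implies that $r_n\to0$. The second sentence of Condition 2 is automatic if $\mathbb F$ is convex and infinite-dimensional. Indeed, $r_n\le2r_{2n}$ by (2), and $\liminf_n nr_n\ge k$ for every $k$ because $\mathbb F$ contains a $k$-dimensional ball. It also holds for any class, convex or not, such that $r_n\asymp n^{-\gamma}(\log n)^a$ with $0<\gamma<1$.

CONDITION 3. *The functions $w_\alpha(t,\cdot)$, for $t\in[0,\tau]$, $\alpha\in\mathbb F$ and $\nu\in\mathscr V$, have a common modulus of continuity.*

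No continuity in $t$ is required. Suppose, for example, that the covariates are constant in time or are updated at finitely many fixed visits, that their values have a fixed continuous and positive joint density, and that $P(C\ge t\mid\mathbf X)$ is equicontinuous in those values. Then Condition 3 holds with $\lambda_0$ ranging over all measurable functions with values in $[1/B,B]$.

2.2. *Minimax estimation.* The first result is a finite-sample lower bound for the oracle.

THEOREM 1. *Suppose Condition 1 holds. Let $\mathbb A\subset C(\mathscr X)$ be compact, with diameter at most $\eta$ in the supremum norm, and let $\alpha_0\in\mathbb A$. Then, for $n\ge1$ and $0<\varepsilon\le1$,*

$$R_n^*(\mathbb A)\ge R\big(\mathbb A,n(\omega_{\alpha_0}+2\varepsilon)\big)-\frac{M\eta}{\varepsilon}R(\mathbb A,\varepsilon n).$$

The matching upper bound is attained by the estimate $\hat\alpha_n$ of Section 3. At each successive failure, this estimate uses only the risk set, the current covariate values and the identity of the subject who fails. Its definition involves $\mathbb F$, $B$, $\tau$ and the modulus in Condition 3, but not $\nu$. Set $\mathbb F(\alpha,\eta)=\{h\in\mathbb F:\|h-\alpha\|_\infty\le\eta\}$.

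THEOREM 2. *Suppose Conditions 1–3 hold. Then there are numbers $\eta_n\to0$ such that, for $n$ sufficiently large and all $\alpha\in\mathbb F$ and $\nu\in\mathscr V$,*

$$E_\alpha\|\hat\alpha_n-\alpha\|^2\le R\big(\mathbb F(\alpha,\eta_n),(1-\eta_n)n\omega_\alpha\big)+\eta_nr_n.$$

Together these bounds give the main result.

THEOREM 3. *Suppose Conditions 1–3 hold. Then the following statements hold uniformly over $\nu\in\mathscr V$.*

(i) *$R_n^*(\mathbb F)\asymp r_n$, and there are integers $n'$ with $n'/n\to1$ such that*

$$E_\alpha\|\hat\alpha_n-\alpha\|^2\le R_{n'}^*\big(\mathbb F(\alpha,\eta_n)\big)+o(r_n),\qquad\alpha\in\mathbb F.$$

*In particular, $\sup_{\alpha\in\mathbb F}E_\alpha\|\hat\alpha_n-\alpha\|^2\le(1+o(1))R^*_{n'}(\mathbb F)$.*

(ii) *If $\mathbb F$ is convex, then*

$$\sup_{\alpha\in\mathbb F}E_\alpha\|\hat\alpha_n-\alpha\|^2=(1+o(1))R_n^*(\mathbb F)=(1+o(1))\sup_{\alpha\in\mathbb F}R\big(\mathbb F(\alpha,\eta_n),n\omega_\alpha\big).$$

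REMARKS.

1. By part (i), knowledge of the baseline hazard is worth at most $o(n)$ subjects, up to a factor $1+o(1)$ in the minimax risk.
2. In part (ii), $\eta_n$ may be replaced by any larger sequence tending to zero.
3. The minimax risk at $\nu$ with $\nu$ known is a lower bound for every method. The comparison therefore includes all full likelihood methods that model the baseline hazard.

2.3. *Maximum partial likelihood estimation.* We turn to the estimates studied by Huang, Kooperberg, Stone and Truong (2000). Fix $\nu$ and $\alpha$, with $\int\alpha=0$, and let $\mathbb H$ be a closed subspace of $L_2$ containing $\alpha$. Let $\mathbb G_n\subset\mathbb H$ be an $N_n$-dimensional linear space of bounded functions that contains the constants. Following those authors, set

$$A_n=\sup_{g\in\mathbb G_n}\frac{\|g\|_\infty}{\|g\|},\qquad\rho_n=\inf_{g\in\mathbb G_n}\|g-\alpha\|_\infty.$$

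Let $\hat\alpha_n^{P}$ maximize the ordinary, unstratified partial likelihood over $\mathbb G_n$. Let $\hat\alpha_n^{F}$ maximize over $\mathbb G_n$ the full likelihood computed with the true $\lambda_0$. Both are then centered to have integral zero.

THEOREM 4. *Suppose Condition 1 holds, that $\inf_{g\in\mathbb G_n}\|g-h\|\to0$ for each $h\in\mathbb H$, and that*

$$N_n\to\infty,\qquad A_n\rho_n\to0,\qquad A_n^2N_n/n\to0.$$

*Then both estimates exist with probability tending to one, and*

$$\frac{\|\hat\alpha_n^{P}-\hat\alpha_n^{F}\|}{\|\hat\alpha_n^{F}-\alpha\|}\to0\quad\text{in probability}.$$

The conclusion holds whether bias or variance dominates, and its proof requires no expression for the bias.

2.4. *Application to functional ANOVA models.* Let $\mathscr S$ be a hierarchical collection of subsets of $\{1,\dots,L\}$ whose largest members have $d\ge1$ elements. Let $\mathbb H$ consist of the sums over $s\in\mathscr S$ of square-integrable functions of the variables $x_l$, $l\in s$.

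For any $p>0$, the centered members of $\mathbb H$ in a closed Hölder ball of order $p$ form an infinite-dimensional compact convex class. Thus Theorem 3(ii) applies under Conditions 1 and 3, even when $p\le d/2$.

Suppose next that $\alpha$ belongs to this class and that $\mathbb G_n$ is built from tensor products of splines of degree at least $p-1$ with $J_n$ equally spaced knots. Then $A_n\lesssim J_n^{d/2}$, $N_n\asymp J_n^d$ and $\rho_n\lesssim J_n^{-p}$, with constants depending on the model [Huang, Kooperberg, Stone and Truong (2000), Section 2.4]. Theorem 4 therefore applies when $p>d/2$, $J_n\to\infty$ and $J_n^{2d}=o(n)$, which is the range treated in that paper.

The minimax risk is explicit whenever the Gaussian problem can be solved. Let $\phi_k$, $k\in\mathbb Z^L$, be the real orthonormal tensor product trigonometric basis, and let $p>d/2$ and $Q>0$. Let $\mathbb F_\eta$ consist of the functions $\alpha=\sum\theta_k\phi_k$, summed over nonzero $k$ with support in $\mathscr S$, such that

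$$\sum(2\pi|k|)^{2p}\theta_k^2\le Q\quad\text{and}\quad\|\alpha\|_\infty\le\eta.$$

Let $s_d$ be the number of $d$-element members of $\mathscr S$ and $v_d$ the volume of the unit ball in $\mathbb R^d$.

COROLLARY 1. *Let $0<\eta\le1$. Suppose Conditions 1 and 3 hold for $\mathbb F_\eta$ and that $\omega_\alpha$ is a constant $\omega_0$ when $\alpha=0$. Set*

$$P_n=\left(\frac{(2p+d)Q}{d}\right)^{d/(2p+d)}\left(\frac{p\,s_dv_d}{(p+d)(2\pi)^d\,n\omega_0}\right)^{2p/(2p+d)}.$$

*Then all limit points of $R_n^*(\mathbb F_\eta)/P_n$ and of $\sup_{\mathbb F_\eta}E_\alpha\|\hat\alpha_n-\alpha\|^2/P_n$ lie within $M\eta^{1/3}$ of $1$.*

The weight $\omega_0$ is constant if each $\mathbf X(t)$ is uniformly distributed and $C$ is independent of $\mathbf X$. The baseline hazard and the censoring then enter only through $n\omega_0$, the expected number of failures.

**3. Construction of the estimate.** The subjects will be grouped into strata, some of which are thinned. Attach independent uniform variables $U_i$ to the subjects. Given a function $\kappa$ on $\mathscr X$ with values in $[\omega_-/\omega_+,1]$, subject $i$ is retained at time $t$ if $U_i\le\kappa(\mathbf X_i(t))$. Let $Z_i^\kappa$ and $dN_i^\kappa$ be $Z_i$ and $dN_i$ multiplied by the indicator of this event. The partial log-likelihood of a stratum is

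$$L(h)=\sum_i\int_0^\tau\Big[h(\mathbf X_i(t))-\log\sum_jZ_j^\kappa(t)e^{h(\mathbf X_j(t))}\Big]dN_i^\kappa(t),\tag{3}$$

where both sums run over the stratum. Unless otherwise stated, $\kappa=1$.

Fix $0<\varepsilon<1/4$, let $\Gamma\ge1$ be the constant supplied by Lemma 4 below, and set $\beta=\varepsilon^2/\Gamma$. Divide $\mathscr X$ into $J^L$ equal cubes, called cells, and let $\Pi$ be the $L_2$ projection onto the functions that are constant on cells. Let $\vartheta_J$ bound the oscillation of $q_\alpha(t,\cdot)$ on a cell for all $t$, $\alpha$ and $\nu$. By Conditions 1–3 we may take $\vartheta_J\to0$. Choose $J$ and a stratum size $m\ge2$ so that

$$\zeta:=\vartheta_J+m^{-1/2}\le\beta/\Gamma.\tag{4}$$

None of these constants depends on $n$. Set $n_1=2\lfloor\varepsilon n/2\rfloor$, $k_0=\lfloor(1-3\varepsilon)n/m\rfloor$ and $k_1=\lfloor\varepsilon n/m\rfloor$. The three steps below use disjoint sets of subjects.

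*Step 1: pilot estimates.* Let $\sigma^2=8r(cn_1)$, with $c$ as in Lemma 4, and take a maximal $\sigma$-separated subset of $\mathbb F$ in $L_2$. Group $n_1$ subjects into pairs, and let $\tilde\alpha$ maximize the sum of their partial log-likelihoods over this finite set. From the same subjects form the histogram estimate $\hat\omega$ of $\omega_\alpha$ on the cells, truncated to $[\omega_-,\omega_+]$.

*Step 2: correction of the cell averages.* Let $\mathscr Z$ be a finite $\beta$-net in $\{z=\Pi z:\int z=0,\ \|z\|\le\Gamma\}$. Using $k_1$ strata of size $m$, let $\hat z$ maximize the sum of $L(\tilde\alpha+r_n^{1/2}z)$ over $z\in\mathscr Z$. With $M_0$ as in Lemma 5, set

$$\hat{\mathbb A}=\big\{h\in\mathbb F:\ \|h-\tilde\alpha\|\le\Gamma r_n^{1/2},\ \|\Pi(h-\tilde\alpha)-r_n^{1/2}\hat z\|\le M_0\beta r_n^{1/2}\big\}.$$

If this set is empty, the estimate is $\tilde\alpha$. The triple $(\tilde\alpha,\hat\omega,\hat z)$ has finitely many possible values, and it is held fixed in the last step.

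*Step 3: posterior means.* Take $k_0+k_1$ further strata of size $m$, with partial log-likelihoods $L_j$. Use $\kappa_j=1$ for $j\le k_0$ and $\kappa_j=\omega_-/\hat\omega$ for $j>k_0$. The thinning makes the information in the last strata approximately uniform over $\mathscr X$, to match the loss.

For a finitely supported prior $\pi$ on $\hat{\mathbb A}$, let $\pi_j$ be the probability proportional to $\exp(L_1+\dots+L_j)\pi$, and let $\bar\pi_j$ be its mean. Set

$$\varrho(\pi,\alpha)=\frac1{k_1}\sum_{j=k_0}^{k_0+k_1-1}E_\alpha\|\bar\pi_j-\alpha\|^2.$$

Define $\varrho^G(\pi,\alpha)$ in the same way, with $L_j$ replaced by the log-likelihood of a Gaussian observation with precision $m\kappa_j\hat\omega$. This quantity does not involve $\nu$. Choose finitely many priors $\pi^{(l)}$ and convex weights $c_l$ such that

$$\sup_{\alpha\in\hat{\mathbb A}}\sum_lc_l\varrho^G(\pi^{(l)},\alpha)\le R(\hat{\mathbb A},k_0m\hat\omega)+\varepsilon r_n.\tag{5}$$

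To see that this is possible, note that the posterior means are bounded and the Gaussian laws are uniformly continuous in total variation. The functions $\varrho^G(\pi,\cdot)$ are therefore equicontinuous, so it suffices to consider $\alpha$ in a sufficiently dense finite subset of $\hat{\mathbb A}$. For any probability $\mu$ on that subset, $\int\varrho^G(\mu,\alpha)\mu(d\alpha)$ is an average of Bayes risks, each at most $R(\hat{\mathbb A},k_0m\hat\omega)$. The minimax theorem for a finite parameter set now gives (5).

The estimate is

$$\hat\alpha_{n,\varepsilon}=\sum_l\frac{c_l}{k_1}\sum_{j=k_0}^{k_0+k_1-1}\bar\pi_j^{(l)}.$$

Finally, $\hat\alpha_n=\hat\alpha_{n,\varepsilon_n}$, where $\varepsilon_n\to0$ sufficiently slowly. Averaging over the $U_i$ removes the randomization without increasing the risk.

**4. Discussion.** The reason for full efficiency can be seen from the information forms. In the direction $g$, the oracle has information $\|g\|^2_{\omega_\alpha}$ per subject. The partial likelihood has less, by the amount

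$$K_\infty(g,g)=\int_0^\tau\frac{\big(\int g\,q_\alpha(t,\cdot)\big)^2}{\int q_\alpha(t,\cdot)}\,dt.\tag{6}$$

By Bessel's inequality this form has bounded trace. The loss is thus essentially confined to finitely many directions. They matter in a parametric model, as in Efron's calculation, but their direct contribution to the risk is only $O(1/n)$. Theorem 3 shows that they have no first-order indirect effect either, however the class ties them to the other directions. Some requirement like Condition 1(ii) is indispensable: if all subjects share one covariate path, the partial likelihood does not depend on $\alpha$.

The results concern integrated squared error in a correctly specified model, and they do not assert equivalence of experiments. The estimate of Section 3 requires knowledge of $\mathbb F$ and nearly minimax Gaussian rules, so it is not offered as a practical algorithm. Theorem 4 does concern the estimates used in practice, but with nonrandom estimation spaces. It does not cover stepwise selection of basis functions.

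**5. Risk bounds.**

5.1. *Preliminary lemmas.* Let $\ell=(\ell(h))$ be a finite family of random variables with $Ee^{\ell(h)}=1$, and let $\mu$ be a probability on its index set. Set

$$\Psi(\ell,\mu)=-E\log\int e^{\ell(h)}\mu(dh),\qquad\bar\mu=\int h\,\mu(dh),$$

and let $\mu^\ell$ be the probability proportional to $e^\ell\mu$. If $\ell'$ is independent of $\ell$, then

$$\Psi(\ell+\ell',\mu)=\Psi(\ell',\mu)+E\Psi(\ell,\mu^{\ell'}),\tag{7}$$

where the last $\Psi$ is computed with $\mu^{\ell'}$ held fixed. The next two lemmas are proved in the Appendix.

LEMMA 1. *With an absolute constant,*

$$\Big|\Psi(\ell,\mu)-\frac12\iint E[\ell(h)\ell(h')]\,\mu(dh)\mu(dh')\Big|\lesssim\int E\big(|\ell(h)|^3e^{3|\ell(h)|}\big)\mu(dh).$$

LEMMA 2. *Suppose Condition 1 holds. For a stratum of size $m\ge2$, set $\ell(h)=L(h)-L(\alpha)$. There are nonnegative definite bilinear forms $I$ and $K$, with $I+K=\langle\cdot,\cdot\rangle_{\kappa\omega_\alpha}$, such that:*

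(i) *$K(g,g)\lesssim\|g\|^2/m+\int_0^\tau(\int\kappa g\,q_\alpha(t,\cdot))^2dt$, and $I(g,g)\gtrsim\|g\|^2$ if $\int g=0$.*

*Moreover, if $g=h-\alpha$ and $g'=h'-\alpha$ are bounded in absolute value by $2B$, then:*

(ii) *$Ee^{\ell(h)}=1$, $|\ell(h)|\le2m\|g\|_\infty$ and $E\ell(h)^2\lesssim m^2\|g\|^2$;*

(iii) *$-E\ell(h)$ lies between $e^{\pm2\|g\|_\infty}\,mI(g,g)/2$;*

(iv) *$|E[\ell(h)\ell(h')]-mI(g,g')|\lesssim m^2(\|g\|_\infty+\|g'\|_\infty)\|g\|\,\|g'\|$.*

If $\kappa$ is constant on cells, then $\int\kappa gq=\int\kappa(\Pi g)q+\int\kappa(g-\Pi g)(q-\Pi q)$. Thus, for the strata of size $m$ in Section 3,

$$K(g,g)\lesssim\|\Pi g\|^2+\zeta^2\|g\|^2.\tag{8}$$

LEMMA 3. *Let $u>0$ be constant.*

(i) *If $t^2\ge8r(u)$, a $t$-separated subset of $\mathbb F$ lying in an $L_2$ ball of radius $2t$ has at most $4\exp(4ut^2)$ members.*

(ii) *If $\mathbb F=\mathbb A_1\cup\dots\cup\mathbb A_k$, then $r(2u)\lesssim\max_lR(\mathbb A_l,u)+k/u$.*

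PROOF. (i) Suppose the subset has $k\ge2$ members. Each has Kullback–Leibler divergence at most $2ut^2$ from the center of the ball. Fano's inequality gives

$$\frac{t^2}8\ge r(u)\ge\frac{t^2}4\Big(1-\frac{2ut^2+\log2}{\log k}\Big),$$

which is the assertion.

(ii) From one observation with precision $u$, form nearly minimax estimates $h_l$ for the classes $\mathbb A_l$. Let $\hat h$ be the one having the largest likelihood for a second observation. If $\alpha\in\mathbb A_l$, then

$$\|\hat h-\alpha\|^2\le\|h_l-\alpha\|^2+2u^{-1/2}\|\hat h-h_l\|\,\xi,$$

where $\xi$ is the largest absolute value of at most $k$ standard normal variables. Hence $\|\hat h-\alpha\|^2\lesssim\|h_l-\alpha\|^2+\xi^2/u$, and $E\xi^2\le k$. □

We also use two standard facts. Let $b(\pi,u)$ denote the Bayes risk in the Gaussian model. First, for compact $\mathbb A$, $R(\mathbb A,u)$ is the supremum of $b(\pi,u)$ over finitely supported priors on $\mathbb A$ [the minimax theorem; Le Cam (1986), Chapter 2]. Second, for such a prior, the mutual information between $\alpha$ and an observation with constant precision $t$ is $\frac12\int_0^tb(\pi,s)\,ds$ [Guo, Shamai and Verdú (2005)].

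5.2. *Lower bound.*

PROOF OF THEOREM 1. Write $\omega=\omega_{\alpha_0}$. We may suppose that $\eta$ is smaller than any given constant, since the asserted bound is nonpositive when $M\eta\ge1$.

We first compare one subject with one Gaussian observation. Let $\tilde N$ be $N$ minus its compensator under $\alpha$, and let $g=h-\alpha$ with $h,\alpha\in\mathbb A$. The full log-likelihood ratio for one subject is

$$\ell(h)=\int g\,d\tilde N-\Delta,\qquad\Delta=\int Z\lambda_0e^\alpha(e^g-1-g)\,dt,$$

where functions are evaluated at $\mathbf X(t)$. Here $|\ell(h)|\lesssim\eta$ and $E\Delta^2\lesssim\eta^2\|g\|^2$, and the martingale terms have covariance $\langle g,g'\rangle_{\omega_\alpha}$. By (1),

$$E[\ell(h)\ell(h')]=\langle g,g'\rangle_\omega+O(\eta\|g\|\,\|g'\|),\qquad E\big(|\ell(h)|^3e^{3|\ell(h)|}\big)\lesssim\eta\|g\|^2.$$

The same relations hold for a Gaussian observation with precision $\omega$.

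For a finitely supported prior $\mu$ on $\mathbb A$, the mutual information between parameter and observation is the $\mu$-average over $\alpha$ of $\Psi(\ell,\mu)$. By Lemma 1, in either experiment it equals

$$\frac12(1+O(\eta))\int\|\alpha-\bar\mu\|_\omega^2\,\mu(d\alpha).\tag{9}$$

Now let $\alpha$ have a finitely supported prior $\pi$ on $\mathbb A$. Let $\mathbf O=(O_1,\dots,O_n)$ be the data on $n$ subjects and $\mathbf G=(G_1,\dots,G_n)$ Gaussian observations with precision $\omega$. Let $V_1$ and $V_2$ be Gaussian observations with precision $\varepsilon n$. All of these are taken to be independent given $\alpha$. Write $\mathscr I$ for mutual information.

Let $V$ be either $V_1$ or $(V_1,V_2)$, and set $H_j=(O_1,\dots,O_{j-1},G_{j+1},\dots,G_n,V)$. Exchange the observations one at a time and apply (9) to the posterior given $H_j$. This yields

$$\begin{aligned}|\mathscr I(\alpha;\mathbf O\mid V)-\mathscr I(\alpha;\mathbf G\mid V)|&\le\sum_j|\mathscr I(\alpha;O_j\mid H_j)-\mathscr I(\alpha;G_j\mid H_j)|\\&\lesssim\eta\sum_j\mathscr I(\alpha;G_j\mid H_j)\\&\le\eta\sum_j\mathscr I(\alpha;G_j\mid G_{j+1},\dots,G_n,V_1)=\eta\,\mathscr I(\alpha;\mathbf G\mid V_1).\end{aligned}$$

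The last inequality holds because $\mathscr I(\alpha;G_j\mid H)=\mathscr I(\alpha;G_j)-\mathscr I(H;G_j)$ whenever $H$ and $G_j$ are independent given $\alpha$. Comparison with the law of $\mathbf G$ at the posterior mean gives

$$\mathscr I(\alpha;\mathbf G\mid V_1)\le\frac n2E\|\alpha-E(\alpha\mid V_1)\|_\omega^2\lesssim nR(\mathbb A,\varepsilon n).$$

By the chain rule,

$$\mathscr I(\alpha;V_2\mid V_1,\mathbf O)=\mathscr I(\alpha;V_2\mid V_1)+\mathscr I(\alpha;\mathbf O\mid V_1,V_2)-\mathscr I(\alpha;\mathbf O\mid V_1),$$

and likewise for $\mathbf G$. Consequently,

$$\mathscr I(\alpha;V_2\mid V_1,\mathbf O)\ge\mathscr I(\alpha;V_2\mid V_1,\mathbf G)-M\eta nR(\mathbb A,\varepsilon n).$$

Apply the integral formula for information to the two posteriors. The left side is at most $\frac12\varepsilon nR_n^*(\mathbb A)$, and the first term on the right is at least $\frac12\varepsilon n\,b(\pi,n(\omega+2\varepsilon))$. Taking the supremum over $\pi$ completes the proof. □

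5.3. *Localization.* In the remainder of Section 5, Conditions 1–3 are assumed, $\varepsilon$ is fixed and $r=r_n$. Terms written $o(\cdot)$ may depend on the constants chosen in Section 3. By compactness,

$$\chi(t):=\sup\{\|h-h'\|_\infty:h,h'\in\mathbb F,\ \|h-h'\|\le t\}\to0\qquad\text{as }t\to0.$$

LEMMA 4. *There are constants $c>0$ and $\Gamma=\Gamma(\varepsilon)\ge1$ such that*

$$P_\alpha\big(\|\tilde\alpha-\alpha\|>\Gamma r^{1/2}\big)=o(1),\qquad E_\alpha\big[\|\tilde\alpha-\alpha\|^2;\ \|\tilde\alpha-\alpha\|>\Gamma r^{1/2}\big]=o(r).$$

PROOF. Let $\alpha'$ be a point of the net within $\sigma$ of $\alpha$. Apply Lemma 2 to a pair of subjects. If $M_1$ is large and $\|h-\alpha\|\ge M_1\sigma$, then $\ell(h)-\ell(\alpha')$ is bounded, has mean at most $-\|h-\alpha\|^2/M$ and has variance at most $M\|h-\alpha\|^2$. Bernstein's inequality gives

$$P_\alpha(\tilde\alpha=h)\le\exp(-c_1n_1\|h-\alpha\|^2)$$

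for some $c_1>0$ depending only on $B$ and $\tau$.

Set $c=c_1/16$ and $u=cn_1$. Since $u\sigma^2=8ur(u)\to\infty$, the bound in Lemma 3(i) is eventually at most $\exp(5ut^2)$ for all $t\ge\sigma$. Apply it successively with $t=2^{j-1}\sigma,\dots,2\sigma,\sigma$, using the fact that a maximal separated set is a cover. We find that at most $\exp(2u4^j\sigma^2)$ net points lie within $2^j\sigma$ of $\alpha$. Hence, if $2^{j-1}\ge M_1$,

$$P_\alpha\big(2^{j-1}\sigma\le\|\tilde\alpha-\alpha\|\le2^j\sigma\big)\le\exp(-c_1n_14^j\sigma^2/8).$$

Summation gives $P_\alpha(\|\tilde\alpha-\alpha\|>t)\le2\exp(-c_1n_1t^2/8)$ for $t\ge2M_1\sigma$ and $n$ large. By Condition 2, $\Gamma$ can be chosen so that eventually $\Gamma r^{1/2}\ge2M_1\sigma$. Both conclusions now follow from $nr\to\infty$. □

LEMMA 5. *There is a constant $M_0$, not depending on $\varepsilon$, such that the event*

$$\Omega_n=\{\alpha\in\hat{\mathbb A},\ \|\hat\omega-\omega_\alpha\|_\infty\le(\tau+1)\zeta\}$$

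*has probability $1-o(1)$.*

PROOF. The assertion about $\hat\omega$ follows from Chebyshev's inequality, since $J$ is fixed and $\|\omega_\alpha-\Pi\omega_\alpha\|_\infty\le\tau\vartheta_J$.

Condition on Step 1, and set $e=\alpha-\tilde\alpha$ and $e^\perp=e-\Pi e$. By Lemma 4 we may suppose that $\|e\|\le\Gamma r^{1/2}$. For $z\in\mathscr Z$, write

$$g_z=r^{1/2}z-e=f_z-e^\perp,\qquad f_z=r^{1/2}z-\Pi e.$$

Then $\|g_z\|\le2\Gamma r^{1/2}$ and $\|g_z\|_\infty=o(1)$. Consider the average of $\ell(\alpha+g_z)/m$ over the $k_1$ strata. By Lemma 2, its mean is $-I(g_z,g_z)/2+o(r)$, and its variance is at most a fixed multiple of $r/n=o(r^2)$.

Choose $z^*\in\mathscr Z$ with $\|f_{z^*}\|\le\beta r^{1/2}$. Since $\mathscr Z$ is a fixed finite set, with probability $1-o(1)$,

$$I(g_{\hat z},g_{\hat z})\le I(g_{z^*},g_{z^*})+\beta^2r.\tag{10}$$

For $f=\Pi f$ we have $\langle f,e^\perp\rangle_{\omega_\alpha}=\int fe^\perp(\omega_\alpha-\Pi\omega_\alpha)$. Thus (4), (8) and the Cauchy–Schwarz inequality for $K$ give

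$$|I(f,e^\perp)|\lesssim\zeta\|f\|\,\|e^\perp\|\le\beta r^{1/2}\|f\|.$$

Expand (10) and cancel $I(e^\perp,e^\perp)$. As $\int f_{\hat z}=0$, Lemma 2(i) yields

$$\|f_{\hat z}\|^2\lesssim\beta^2r+\beta r^{1/2}\|f_{\hat z}\|.$$

Hence $\|f_{\hat z}\|\le M_0\beta r^{1/2}$, which means that $\alpha\in\hat{\mathbb A}$. □

5.4. *Upper bound.* After localization, the partial likelihood rules and the Gaussian rules have nearly the same risk at every parameter value and for every prior.

LEMMA 6. *For $n$ sufficiently large, on $\Omega_n$,*

$$|\varrho(\pi,\alpha)-\varrho^G(\pi,\alpha)|\lesssim\varepsilon r$$

*for every finitely supported prior $\pi$ on $\hat{\mathbb A}$.*

PROOF. Let $\ell_j(h)=L_j(h)-L_j(\alpha)$, and let $\ell_j^G$ be the corresponding Gaussian log-likelihood ratios, all taken independent. For $h\in\hat{\mathbb A}$, the function $g=h-\alpha$ satisfies

$$\|g\|\le2\Gamma r^{1/2},\qquad\|\Pi g\|\le2M_0\beta r^{1/2},\qquad\|g\|_\infty\le\chi(2\Gamma r^{1/2})=o(1).$$

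By (4) and (8), for two such functions and the form $I$ of stratum $j$,

$$|I(g,g')-\langle g,g'\rangle_{\kappa_j\hat\omega}|\lesssim(\zeta\Gamma^2+\beta^2+\zeta^2\Gamma^2)r\lesssim\varepsilon^2r.$$

The error in Lemma 2(iv) is $o(r)$. So are the third moment terms in Lemma 1, for both $\ell_j$ and $\ell_j^G$. Consequently, for $n$ large and uniformly over finitely supported $\mu$ on $\hat{\mathbb A}$, both $\Psi(\ell_j,\mu)$ and $\Psi(\ell_j^G,\mu)$ equal

$$\frac m2\|\bar\mu-\alpha\|^2_{\kappa_j\hat\omega}+O(m\varepsilon^2r).\tag{11}$$

Set $\Phi_k=\Psi(\ell_1+\dots+\ell_k,\pi)$, and define $\Phi_k^G$ similarly. Replace $\ell_j$ by $\ell_j^G$ one index at a time, applying (7) with $\ell'$ the sum of the other terms. By (11), each replacement changes the value by $O(m\varepsilon^2r)$. There are at most $n/m$ strata, so

$$|\Phi_k-\Phi_k^G|\lesssim n\varepsilon^2r,\qquad k\le k_0+k_1.\tag{12}$$

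On the other hand, (7) gives $\Phi_{j+1}-\Phi_j=E\Psi(\ell_{j+1},\pi_j)$, and $\kappa_{j+1}\hat\omega=\omega_-$ for $j\ge k_0$. A second use of (11) shows that

$$\Phi_{k_0+k_1}-\Phi_{k_0}=\tfrac12k_1m\omega_-\,\varrho(\pi,\alpha)+O(n\varepsilon^2r).$$

The same relation connects $\Phi^G$ and $\varrho^G$. Since $k_1m/(\varepsilon n)\to1$, the result follows from (12). □

PROOF OF THEOREM 2. Condition on Steps 1 and 2. On $\Omega_n$, convexity of the loss, Lemma 6 and (5) bound the conditional risk of $\hat\alpha_{n,\varepsilon}$ by

$$R(\hat{\mathbb A},k_0m\hat\omega)+M\varepsilon r.$$

On the same event, for $n$ large, $\hat{\mathbb A}\subset\mathbb F(\alpha,\varepsilon)$ and $k_0m\hat\omega\ge(1-M\varepsilon)n\omega_\alpha$.

We always have $\|\hat\alpha_{n,\varepsilon}-\tilde\alpha\|\le\Gamma r^{1/2}$. Thus, by Lemmas 4 and 5, the complement of $\Omega_n$ contributes $o(r)$ to the risk. For each small $\varepsilon$ there is therefore an $n(\varepsilon)$ such that

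$$E_\alpha\|\hat\alpha_{n,\varepsilon}-\alpha\|^2\le R\big(\mathbb F(\alpha,M\varepsilon),(1-M\varepsilon)n\omega_\alpha\big)+M\varepsilon r_n$$

for $n\ge n(\varepsilon)$ and all $\alpha$ and $\nu$. Here $M$ does not depend on $\varepsilon$. Let $\varepsilon_n\to0$ so slowly that eventually $n\ge n(\varepsilon_n)$, and set $\eta_n=M\varepsilon_n$. □

**6. Efficiency.**

6.1. *Minimax estimates.*

PROOF OF THEOREM 3. Theorem 2 and Condition 2 give $R_n^*(\mathbb F)\lesssim r_n$. For the reverse inequality, cover $\mathbb F$ by finitely many compact subsets $\mathbb A_l$ of diameter at most $\eta$. Theorem 1 with $\varepsilon=1$, Lemma 3(ii) and Condition 2 yield

$$R_n^*(\mathbb F)\ge\max_lR(\mathbb A_l,n(\omega_++2))-M\eta r_n\ge(c_2-M\eta-o(1))r_n,$$

where $c_2>0$ does not depend on $\eta$. Taking $\eta$ small shows that $R_n^*(\mathbb F)\asymp r_n$.

By Condition 2, we can choose $\varepsilon_n'\to0$ so slowly that $(\eta_n/\varepsilon_n')\,r(\varepsilon_n'n/2)=o(r_n)$. Let $\mathbb A=\mathbb F(\alpha,\eta_n)$ and $\gamma_n=1+2\varepsilon_n'/\omega_-$. Theorem 1 gives

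$$R_k^*(\mathbb A)\ge R(\mathbb A,\gamma_nk\omega_\alpha)-o(r_n),\qquad n/2\le k\le n.\tag{13}$$

Part (i) follows from Theorem 2 and (13) with $k=n'=\lfloor(1-\eta_n)n/\gamma_n\rfloor$.

If $\mathbb F$ is convex, so is $\mathbb A$. Write $R_n$ for the last supremum in part (ii). By (2), Theorem 2 and (13) with $k=n$,

$$\frac{R_n}{\gamma_n}-o(r_n)\le R_n^*(\mathbb F)\le\sup_{\alpha\in\mathbb F}E_\alpha\|\hat\alpha_n-\alpha\|^2\le\frac{R_n}{1-\eta_n}+o(r_n).$$

Since $R_n^*(\mathbb F)\asymp r_n$, part (ii) follows. □

PROOF OF COROLLARY 1. Since $p>d/2$, the sum of $|k|^{-2p}$ over the admissible frequencies converges. Thus $\mathbb F_\eta$ is compact, convex and infinite-dimensional. Apply Theorem 1 with $\mathbb A=\mathbb F_\eta$, $\alpha_0=0$ and $\varepsilon=\eta^{1/3}$, together with Theorem 2, (1) and (2). Both risks in the corollary are seen to equal

$$\big(1+O(\eta^{1/3})+o(1)\big)R(\mathbb F_\eta,n\omega_0).$$

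By the Cauchy–Schwarz inequality, $\mathbb F_\eta$ lies between the ellipsoids $\sum a_k^2\theta_k^2\le Q$ with $a_k^2=(2\pi|k|)^{2p}+b$, for $b=0$ and for some large $b$. Pinsker's (1980) theorem states that the minimax risk over such an ellipsoid, at constant precision $u\to\infty$, is asymptotic to

$$u^{-1}\sum(1-a_k/a)_+,\qquad\text{where}\quad u^{-1}\sum a_k(a-a_k)_+=Q.$$

For either value of $b$, the number of $a_k\le t^p$ is asymptotic to $Dt^d$, with $D=s_dv_d/(2\pi)^d$. Writing $a=t^p$, the two sums are asymptotic to

$$\frac{Dp\,t^d}{p+d}\qquad\text{and}\qquad\frac{Ddp\,t^{2p+d}}{(p+d)(2p+d)}.$$

Eliminating $t$ and setting $u=n\omega_0$ gives $P_n$. □

6.2. *Maximum partial likelihood estimates.*

PROOF OF THEOREM 4. Write $\omega=\omega_\alpha$ and $N=N_n$. Let $\alpha_n$ be the $\omega$-orthogonal projection of $\alpha$ onto $\mathbb G_n$, and set

$$e=\alpha-\alpha_n,\qquad s^2=\|e\|_\omega^2+N/n.$$

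Comparison with a best uniform approximation shows that $\|e\|\lesssim\rho_n$ and $\|e\|_\infty\lesssim A_n\rho_n\to0$. Also $A_ns\to0$ and $ns^2\to\infty$.

Let $\psi_1,\dots,\psi_N$ be an $\omega$-orthonormal basis of $\mathbb G_n$ with $\psi_1$ constant. Set $\psi_0=e/s$ and $\boldsymbol\psi=(\psi_0,\dots,\psi_N)^T$. Then $D^2:=\sup|\boldsymbol\psi|^2\lesssim A_n^2+\|e\|_\infty^2/s^2$, so $D^2N/n\to0$. If $h\in\mathbb G_n$ and $\|h-\alpha\|=O(s)$, then $g=h-\alpha=\mathbf c^T\boldsymbol\psi$ with $|\mathbf c|=O(s)$, and $\|g\|_\infty=o(1)$.

Let $\tilde N_i$ be the compensated counting processes, and set $S(g)=n^{-1}\sum_i\int g(\mathbf X_i(t))\,d\tilde N_i(t)$. Let $\ell^F(h)$ and $\ell^P(h)$ be the full and partial log-likelihood ratios of $h$ to $\alpha$, divided by $n$. We claim that, uniformly over such $h$,

$$\begin{aligned}\ell^F(h)&=S(g)-\tfrac12\|g\|_\omega^2+o_P(s^2),\\ \ell^P(h)&=S(g)-\tfrac12\|g\|_\omega^2+\tfrac12K_\infty(g,g)+o_P(s^2).\end{aligned}\tag{14}$$

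To verify this, set $a_i=Z_i(t)e^{\alpha(\mathbf X_i(t))}$ and $\boldsymbol\psi_i=\boldsymbol\psi(\mathbf X_i(t))$. Let $\mathbf m_t$ and $\Sigma_t$ be the mean and covariance of the $\boldsymbol\psi_i$ under weights proportional to $a_i$. Set $\mathbf Q=n^{-1}\sum_i\int a_i\boldsymbol\psi_i\boldsymbol\psi_i^T\lambda_0\,dt$. Taylor expansion gives

$$\begin{aligned}\ell^F(h)&=S(g)-\tfrac12(1+o(1))\,\mathbf c^T\mathbf Q\mathbf c,\\ \ell^P(h)&=S(g)-\frac1n\sum_i\int\mathbf c^T\mathbf m_t\,d\tilde N_i-\frac{1+o(1)}{2n}\sum_i\int\mathbf c^T\Sigma_t\mathbf c\,dN_i.\end{aligned}$$

The expected squared Frobenius norm of $\mathbf Q-E\mathbf Q$ is $O(D^2N/n)$, and $\mathbf c^T(E\mathbf Q)\mathbf c=\|g\|_\omega^2$. This proves the first part of (14).

For the second part, use formula (15) of the Appendix and Lemma 2(i), with $m=n$ and $\kappa=1$. By Bessel's inequality,

$$E\Big|\frac1n\sum_i\int\mathbf m_t\,d\tilde N_i\Big|^2=\frac1n\sum_jK(\psi_j,\psi_j)\lesssim\frac1n.$$

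Thus the second term of $\ell^P$ is $O_P(sn^{-1/2})=o_P(s^2)$. The Frobenius norm of $\Sigma_t$ is at most $\sum a_i|\boldsymbol\psi_i|^2/\sum a_i\le D^2$. Hence $n^{-1}\sum_i\int\Sigma_t\,d\tilde N_i$ has expected squared Frobenius norm $O(D^2N/n)$. The compensator of $n^{-1}\sum_i\int\Sigma_t\,dN_i$ is

$$\mathbf Q-\int\frac{\mathbf b\mathbf b^T}{\bar a}\lambda_0\,dt,\qquad\bar a=\frac1n\sum_ia_i,\quad\mathbf b=\frac1n\sum_ia_i\boldsymbol\psi_i.$$

With probability tending to one, $\bar a\gtrsim1$ for all $t$, because a positive fraction of the subjects is at risk at $\tau$. Moreover, uniformly in $t$, $\operatorname{var}\bar a\lesssim1/n$, $E|\mathbf b-E\mathbf b|^2\lesssim N/n$ and, by Bessel's inequality, $|E\mathbf b|\lesssim1$. Replacing $\bar a$ and $\mathbf b$ by their expectations therefore changes the integral by $o_P(1)$ in norm. The resulting matrix represents $K_\infty$, so (14) holds.

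The quadratic function $S(g)-\frac12\|g\|_\omega^2$ is maximized over $h\in\mathbb G_n$ at

$$h^\circ=\alpha_n+\sum_{j\ge1}S(\psi_j)\psi_j.$$

Set $g^\circ=h^\circ-\alpha$. The $S(\psi_j)$, $j\ge1$, are uncorrelated with mean zero and variance $1/n$. Hence $\|g^\circ\|=O_P(s)$ and $EK_\infty(h^\circ-\alpha_n,h^\circ-\alpha_n)\lesssim1/n$.

The function $e$ lies in $\mathbb H$ and is orthogonal to $\mathbb G_n$. By the approximation hypothesis, $\langle e,f\rangle_\omega=o(\|e\|)$ for every $f\in L_2$. Dominated convergence in (6) gives $K_\infty(e,e)=o(s^2)$. Thus $K_\infty(g^\circ,g^\circ)=o_P(s^2)$.

Fix $\varepsilon>0$. By (14), uniformly over $f\in\mathbb G_n$ with $\|f\|=\varepsilon s$,

$$\begin{aligned}\ell^F(h^\circ+f)-\ell^F(h^\circ)&=-\tfrac12\|f\|_\omega^2+o_P(s^2),\\ \ell^P(h^\circ+f)-\ell^P(h^\circ)&=-\tfrac12\big[\|f\|_\omega^2-K_\infty(f,f)\big]+o_P(s^2).\end{aligned}$$

The bracket equals $\int_0^\tau\min_c\int(f-c)^2q_\alpha(t,\cdot)\,dt$, which is $\gtrsim\|f\|^2$ when $\int f=0$. Both criteria are concave, and $\ell^P$ is unchanged by adding constants. Hence both maximizers exist with probability tending to one and, after centering, lie within $o_P(s)$ of the centered $h^\circ$.

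Finally, $n\sum_{j\ge2}S(\psi_j)^2$ has mean $N-1$ and variance $O(N+A_n^2N/n)$. Therefore

$$\min_c\|g^\circ-c\|_\omega^2=\|e\|_\omega^2+\sum_{j\ge2}S(\psi_j)^2=(1+o_P(1))s^2.$$

It follows that $\|\hat\alpha_n^F-\alpha\|\gtrsim s$ with probability tending to one, which completes the proof. □

## APPENDIX

**A.1. Proof of Lemma 1.** Set $V=\int e^\ell d\mu-1$. Then $EV=0$, so $\Psi(\ell,\mu)=E[V-\log(1+V)]$. Now

$$\Big|V-\log(1+V)-\frac{V^2}2\Big|=\Big|\int_0^V\frac{t^2}{1+t}\,dt\Big|\le\varphi(1+V),$$

where $\varphi(y)=|y-1|^3(1+1/y)$ is convex on $(0,\infty)$. By Jensen's inequality,

$$\varphi(1+V)\le\int\varphi(e^\ell)\,d\mu\le2\int|\ell|^3e^{3|\ell|}\,d\mu.$$

It remains to write $V^2$ as a double integral and to note that $|(e^x-1)(e^y-1)-xy|\lesssim z^3e^{2z}$ for $z=\max(|x|,|y|)$. □

**A.2. Proof of Lemma 2.** Include the covariate paths, the censoring times and the $U_i$ in the initial $\sigma$-field. Set $a_i=Z_i^\kappa(t)e^{\alpha(\mathbf X_i(t))}$, so that $N_i^\kappa$ has intensity $\lambda_0a_i$. Write $p_i=a_i/\sum_ja_j$, $g_i=g(\mathbf X_i(t))$ and $\bar g=\sum_ip_ig_i$. Times at which no subject is at risk contribute nothing below. Define $I$ and $K$ by

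$$\begin{aligned}mI(g,g')&=E\int_0^\tau\sum_ia_i(g_i-\bar g)(g_i'-\bar g')\lambda_0\,dt,\\ mK(g,g')&=E\int_0^\tau\bar g\,\bar g'\sum_ia_i\,\lambda_0\,dt.\end{aligned}\tag{15}$$

These forms are nonnegative definite, and $I+K=\langle\cdot,\cdot\rangle_{\kappa\omega_\alpha}$.

To prove (i), fix $t$ and condition on the indicators $Z_i^\kappa(t)$. If $k$ subjects are at risk, their covariate values are independent with a common density $\asymp1$, and $\sum a_i\asymp k$. Set $c_t=E(a_1g_1)/E(a_1)$. Then

$$\bar g^2\sum_ia_i\le2c_t^2\sum_ia_i+2\,\frac{[\sum_ia_i(g_i-c_t)]^2}{\sum_ia_i}.$$

The terms in the last numerator are conditionally independent and centered, so the last fraction has expectation $\lesssim\|g\|^2$. Since $|c_t|\lesssim|\int\kappa g\,q_\alpha(t,\cdot)|$, the bound on $K$ follows.

Also, $\sum a_i(g_i-\bar g)^2\gtrsim\min_c\sum Z_i^\kappa(g_i-c)^2$. If $\int g=0$, the conditional expectation of the right side is $\gtrsim(k-1)_+\|g\|^2$. As $E(k-1)_+\ge\lfloor m/2\rfloor P(Z_1^\kappa(t)=1)^2\gtrsim m$, the bound on $I$ follows.

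Next, by (3),

$$\ell(h)=\sum_i\int\Big(g_i-\log\sum_jp_je^{g_j}\Big)dN_i^\kappa.$$

There are at most $m$ jumps, so $|\ell(h)|\le2m\|g\|_\infty$. At a jump of $N_i^\kappa$, the exponential of the running integral is multiplied by $e^{g_i}/\sum_jp_je^{g_j}$. This factor has mean one under the weights $p_i$. The exponential is thus a bounded martingale, and $Ee^{\ell(h)}=1$.

Write $\ell(h)=S-\Delta$, where

$$S=\sum_i\int(g_i-\bar g)\,dN_i^\kappa,\qquad\Delta=\sum_i\int\Big(\log\sum_jp_je^{g_j}-\bar g\Big)dN_i^\kappa.$$

Since $\sum a_i(g_i-\bar g)=0$, $S$ is a martingale integral. It has mean zero and covariance $mI$.

The second derivative of $v\mapsto\log\sum p_je^{vg_j}$ is a variance under tilted weights. For $0\le v\le1$, it lies between $e^{\pm2\|g\|_\infty}\sum p_j(g_j-\bar g)^2$. Taylor's formula therefore places $E\Delta$ between $e^{\pm2\|g\|_\infty}mI(g,g)/2$, which proves (iii). It also gives $0\le\Delta\lesssim m\|g\|_\infty^2$, whence

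$$E\Delta^2\lesssim m^2\|g\|_\infty^2\|g\|^2.$$

Since $ES^2\lesssim m\|g\|^2$, the remaining bound in (ii) and part (iv) follow from the Cauchy–Schwarz inequality. □
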